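# THE RANGE OF THE MODERATE DEVIATION PRINCIPLE FOR SAMPLE QUANTILES UNDER m-DEPENDENCE WITH UNBOUNDED m

Claude

*Autonomous unpublished manuscript*

We study order statistics of $n$ $m$-dependent observations with a common continuous distribution, where $m$ and the level $p$ may vary with $n$. Let $\sigma_n^2$ be the variance of the number of observations below the $p$-quantile. On the probability scale, we prove a Cramér-type bound, and the moderate deviation principle at speed $b_n^2\to\infty$ whenever $b_n(m+1)/\sigma_n\to0$. If this condition fails, the principle fails for another $m$-dependent sample with the same indicators of falling below the quantile. For stationary samples and fixed $p$, the principle always holds if $b_n^2(m+1)^5=o(n)$, and the exponent 5 cannot be lowered. For moving-window functions of i.i.d. variables and fixed $p$, it always holds if and only if $b_n^2(m+1)^3=o(n)$. The exponents differ because the least asymptotic variance of a stationary $m$-dependent Bernoulli($p$) sequence is $m^{-3+o(1)}$, while for moving windows it has order $m^{-1}$.

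**Keywords:** block factors, Cramér-type bound, $m$-dependence, moderate deviation, order statistics, sample quantiles

## 1. INTRODUCTION

Quantiles are often estimated from overlapping observations, such as returns over a long horizon. The range of dependence may then be a power of the sample size. One needs to know how large it can be before the Gaussian formula for small error probabilities becomes wrong.

A sequence $\{X_i\}$ is *$m$-dependent* if $\{X_i,i\le j\}$ and $\{X_i,i>j+m\}$ are independent for every $j$. It is *stationary* if its law is invariant under shifts. The usual examples are the *moving-window* sequences, or block factors,
$$X_i=H(W_i,\dots,W_{i+m}),\qquad \{W_i\}\text{ i.i.d.}$$
There are others; see Aaronson et al. [1] and Holroyd and Liggett [9].

Let the $X_i$ have a common continuous distribution function $F$, and put $\xi_p=F^{-1}(p)=\inf\{x:F(x)\ge p\}$ for $0<p<1$. The order statistics are $X_{(1)}\le\dots\le X_{(n)}$, and the sample $p$-quantile is $X_{(\lceil np\rceil)}$. For a stationary $m$-dependent sequence, write
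$$\eta_i=I(X_i\le\xi_p)-p,\qquad \delta^*=E\eta_1^2+2\sum_{i=1}^mE\eta_1\eta_{i+1}.$$

For independent samples, the moderate deviation principle is due to Xu and Miao [22] and Miao, Chen and Xu [17]. Fan [3] refined it to a Cramér-type estimate. For dependent samples, Sen [20] proved asymptotic normality under $m$-dependence, and Lahiri and Sun [13] proved a Berry–Esseen bound under strong mixing and further regularity conditions. Our starting point is the following result of Wu, Wang and Hu [21, Theorems 2.1 and 2.2].

**THEOREM 1.1:** *Fix $m$, $p$ and a stationary $m$-dependent sequence. Suppose that $F$ is continuous and has a continuous density $f$ near $\xi_p$, with $f(\xi_p)>0$. If $b_n\to\infty$, $b_n=o(\sqrt n)$ and $k=np+o(b_n\sqrt n)$, then for every $r>0$,*
$$\lim_{n\to\infty}\frac1{b_n^2}\log P\left(\sqrt n\,|X_{(k)}-\xi_p|\ge rb_n\right)=-\frac{f^2(\xi_p)r^2}{2\delta^*}.$$

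More is known about sums. Janson's central limit theorem [11] covers uniformly bounded $m$-dependent summands as soon as the standard deviation $s$ of the sum satisfies $(m+1)/s\to0$. Moderate deviations under $m$-dependence or local dependence were studied by Miao and Yang [18], Liu and Zhang [15], and Fang and Koike [4]. See Liu, Liu and Lu [14] and Jirak [12] for recent Cramér-type results under dependence. The cumulant bound of Féray, Méliot and Nikeghbali [5] reaches $o(s^3/(n(m+1)^2))$ standard deviations. This matches the range $o(s/(m+1))$ obtained below only when $s^2$ has its largest possible order, $n(m+1)$. The results for mixing sequences in [2,16] go in a different direction and are not contained in ours.

We determine how far Theorem 1.1 extends when $m$ and $p$ vary. We first give an exact criterion in terms of one variance, without stationarity. We then find how small that variance can be for a stationary sequence, which turns the criterion into explicit conditions on $m$. The main construction is a stationary $m$-dependent sequence whose counts fluctuate far less than those of any moving-window sequence with the same $m$.

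Section 2 states the results. Section 3 proves them from three lemmas, one known and two established in Sections 4 and 5. We write
$$\ell=m+1,\qquad \bar p=p(1-p),$$
and $\Phi$ for the standard normal distribution function. The positive constants $c,C$ may change from line to line and are absolute unless stated otherwise.

## 2. MAIN RESULTS

An *array* consists, for each $n$, of an $m$-dependent sample $X_1,\dots,X_n$ with a common continuous distribution function $F$. Here $F$, $p$, $m<n$ and $k\in\{1,\dots,n\}$ may depend on $n$. The array is *stationary*, or *moving-window*, if each row is an initial segment of an $m$-dependent sequence of that kind. Put
$$\sigma_n^2=\operatorname{Var}\sum_{i=1}^nI(X_i\le\xi_p),\qquad T_n=\frac{n\,(F(X_{(k)})-p)}{\sigma_n},$$
where we assume $\sigma_n>0$. For $b_n\to\infty$, the moderate deviation principle is the statement
$$\lim_{n\to\infty}\frac1{b_n^2}\log P(\pm T_n\ge rb_n)=-\frac{r^2}2\quad\text{for both signs and all }r>0.\tag{2.1}$$

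We begin with a bound for finite samples.

**THEOREM 2.1:** *There are absolute constants $c,C$ such that, if $|k-np|\le\ell$, $x\ge0$ and $(1+x)\ell\le c\sigma_n$, then*
$$\left|\log\frac{P(\pm T_n\ge x)}{1-\Phi(x)}\right|\le C(1+x^3)\frac{\ell}{\sigma_n}.$$

The same ratio $\ell/\sigma_n$ decides the range of (2.1).

**THEOREM 2.2:** *Consider any array, and let $b_n\to\infty$.*

*(i) If $b_n\ell/\sigma_n\to0$ and $k=np+o(b_n\sigma_n)$, then (2.1) holds.*

*(ii) If $b_n\ell/\sigma_n\not\to0$, then (2.1) fails for another array with the same $m,p,k,F$ and the same indicators $I(X_i\le\xi_p)$, hence the same $\sigma_n$. The new array is stationary, or moving-window, if the original one is.*

Next we describe how small $\sigma_n$ can be.

**THEOREM 2.3:** *Let $m\ge0$ and $0<p<1$. All marginal distributions are assumed continuous.*

*(i) Every stationary $m$-dependent sequence satisfies*
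$$\sigma_n^2\ge(n-m)\delta^*,\qquad \delta^*\ge\frac c{\ell^3\bar p+1/\bar p}.$$

*(ii) For each $\varepsilon>0$ there is a stationary $m$-dependent sequence with uniform marginals such that*
$$\sigma_n^2\le C_{p,\varepsilon}\left(n\ell^{-3+\varepsilon}+\ell^2\right)\quad\text{for all }n.$$

*(iii) Every moving-window sequence satisfies $\delta^*\ge[2\pi^2(\ell+1/\bar p)]^{-1}$. There is one with uniform marginals and $\sigma_n^2\le n\min(\bar p,1/\ell)$ for all $n\ge\ell$.*

Together, these results give ranges that involve no assumption on the variance.

**THEOREM 2.4:** *Let $m=m_n<n$, $p=p_n$ and $b_n\to\infty$ be given, and let $k=\lceil np\rceil$.*

*(i) The principle (2.1) holds for every stationary array if $b_n^2\ell^2(\ell^3\bar p+1/\bar p)=o(n)$. For fixed $p$, this condition is $b_n^2\ell^5=o(n)$.*

*(ii) If $p$ is fixed and $b_n^2\ell^{5-\varepsilon}\ne o(n)$ for some $\varepsilon>0$, then (2.1) fails for some stationary array with uniform marginals.*

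*(iii) The principle (2.1) holds for every moving-window array if and only if $b_n^2\ell^2(\ell+1/\bar p)=o(n)$.*

*Remark 1:* Suppose that $F$ and $p$ are fixed and that $F'(\xi_p)>0$ exists. Then Theorem 2.2(i) also holds with $T_n$ replaced by $nF'(\xi_p)(X_{(k)}-\xi_p)/\sigma_n$. Indeed, $\sigma_n^2\le2n\ell$ gives $b_n\sigma_n/n\to0$. Hence the tail event of this statistic at $rb_n$ is almost surely the tail event of $T_n$ at $(r+o(1))b_n$. For a fixed stationary sequence, $\sigma_n^2\sim n\delta^*$, so we recover Theorem 1.1 with differentiability at one point in place of a continuous density. For $m=0$, the error in Theorem 2.1 is $(1+x^3)/\sqrt{n\bar p}$, as in [3].

*Remark 2:* For fixed $p$, the counterexamples also violate the two-sided form of the principle used in Theorem 1.1. Parts (i) and (ii) of Theorem 2.4 identify the exponent 5 but leave a factor $\ell^{o(1)}$ undecided.

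## 3. PROOFS OF MAIN RESULTS

We use three lemmas. The first is the case $\gamma=0$ of Saulis and Statulevičius [19, Lemma 2.3], with the constants left unspecified.

**LEMMA 3.1:** *Let $EZ=0$ and $EZ^2=1$, and let the cumulants satisfy $|\kappa_j(Z)|\le j!/\Delta^{j-2}$ for all $j\ge3$. If $x\ge0$ and $1+x\le c\Delta$, then*
$$\left|\log\frac{P(Z\ge x)}{1-\Phi(x)}\right|\le C\,\frac{1+x^3}{\Delta}.$$

The second lemma is proved in Section 4. Its bound does not involve the number of summands.

**LEMMA 3.2:** *Let $S$ be a sum of finitely many centered $m$-dependent variables bounded in absolute value by 1, and let $s^2=ES^2$. If $x\ge-1$ and $(2+x)\ell\le cs$, then both $P(S\ge xs)$ and $P(S>xs)$ equal*
$$(1-\Phi(x))\exp\{O((1+|x|^3)\ell/s)\},$$
*with an absolute implied constant.*

For the third lemma we need a definition. A *local rule* assigns to each input sequence $(a_j)_{j\in\mathbb Z}$ the law of a 1-dependent output sequence $(Z_j)_{j\in\mathbb Z}$, in such a way that the law of $(Z_{i+1},\dots,Z_{i+t})$ depends only on the word $(a_{i+1},\dots,a_{i+t})$.

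A composition of local rules is a local rule. To see this, take two intervals separated by one index. Given the intermediate sequence, the outputs on these intervals are independent. Their conditional laws depend only on the two corresponding parts of the intermediate sequence, and those parts are independent.

**LEMMA 3.3:** *For each $\varepsilon>0$ and every sufficiently large even $N$, there is a local rule with integer inputs and outputs such that, for every input, every $j$ and every $t\ge1$,*
$$Z_j\equiv a_j\pmod 2,\quad |Z_j|\le N/2,\quad EZ_j=0,\quad E(Z_1+\dots+Z_t)^2\le tN^{-2+\varepsilon}+N^2.$$

This is proved in Section 5.

**Proof of Theorem 2.1:** The variables $U_i=F(X_i)$ are uniform, so $T_n$ has no atoms. Put $S(u)=\sum_iI(U_i\le u)$, $\sigma^2(u)=\operatorname{Var}S(u)$ and $\sigma=\sigma(p)=\sigma_n$.

Let $u=p\pm x\sigma/n$. Since $\sigma^2\le2n\ell\bar p$, we have $|u-p|\le2c\bar p$, so $u\in(0,1)$. Moreover, $|\operatorname{Cov}(I(A),Y)|\le2P(A)$ whenever $0\le Y\le2$. By $m$-dependence,
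$$|\sigma^2(u)-\sigma^2|=|\operatorname{Cov}(S(u)-S(p),\,S(u)+S(p))|\le4n\ell|u-p|=4\ell x\sigma.\tag{3.1}$$
With $a=(k-np)/\sigma$, we have
$$\begin{aligned}P(T_n\ge x)&=P\big(nu-S(u)>(x-a)\sigma\big),&&u=p+x\sigma/n,\\ P(T_n\le-x)&=P\big(S(u)-nu\ge(x+a)\sigma\big),&&u=p-x\sigma/n.\end{aligned}\tag{3.2}$$
By (3.1) and $|a|\le\ell/\sigma$, the standardized threshold is
$$x'=(x\mp a)\frac{\sigma}{\sigma(u)}=x+O\big((1+x^2)\ell/\sigma\big).$$
For small $c$, Lemma 3.2 applies at $x'$. The derivative of $\log(1-\Phi(y))$ is $O(1+|y|)$, so replacing $x'$ by $x$ costs $O((1+x^3)\ell/\sigma)$. ∎

**Proof of Theorem 2.2:** (i) Use (3.1) and (3.2) with $x=rb_n$. Now $a=o(b_n)$ and $\sigma(u)\sim\sigma_n$, so $x'\sim rb_n$. Lemma 3.2 gives
$$\log P(\pm T_n\ge rb_n)=-\tfrac12r^2b_n^2(1+o(1))+O(b_n^3\ell/\sigma_n),$$
which is (2.1).

(ii) Take i.i.d. uniform variables $W_i'$, independent of the sample, and put $V_i=1-\max(W_i',\dots,W_{i+m}')^{\ell}$. Each $V_i$ is uniform, and
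$$P\Big(\min_{i\le n}V_i>t\Big)=(1-t)^{(n+m)/\ell}\ge e^{-4tn/\ell},\qquad 0\le t\le\tfrac12.\tag{3.3}$$
Define $\tilde X_i=F^{-1}(\tilde U_i)$, where
$$\tilde U_i=\begin{cases}p(1-V_i),&X_i\le\xi_p,\\ p+(1-p)V_i,&X_i>\xi_p.\end{cases}$$
The $\tilde U_i$ are uniform, and the new array has all the stated structural properties. Let $\tilde T_n$ be its statistic, and suppose that it satisfies (2.1).

Put $h=b_n\sigma_n/n$. Since $|\tilde T_n|\le n/\sigma_n$ and the limit in (2.1) is finite for every $r$, we have $h\to0$. The events $\{S(p)<k\}$ and $\{S(p)\ge k\}$ contain $\{\tilde T_n\ge rb_n\}$ and $\{\tilde T_n\le-rb_n\}$, respectively, for every $r>0$. Both therefore have probability $e^{-o(b_n^2)}$.

Pass to a subsequence on which $\sigma_n\le Ab_n\ell$ for a constant $A$, and on which either $p\le1/2$ throughout or $p>1/2$ throughout. In the first case, the independent events $\{S(p)<k\}$ and $\{\min_iV_i>2rh\}$ together imply $\tilde T_n\ge rb_n$. By (3.3),
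$$\log P(\tilde T_n\ge rb_n)\ge-8Arb_n^2-o(b_n^2).$$
This contradicts (2.1) when $r>16A$. In the second case, use $\{S(p)\ge k\}$ and the lower tail.

If $p$ is fixed, the event $\{\min_iV_i>rh/\bar p\}$ alone implies $|\tilde T_n|\ge rb_n$. The same argument then contradicts the two-sided principle, as stated in Remark 2. ∎

**Proof of Theorem 2.3:** (i) Extend the sequence to $\mathbb Z$, and let $\mathcal F_i=\sigma(X_j,j\le i)$. We use Gordin's decomposition [6]:
$$g_i=E(\eta_{i+1}+\dots+\eta_{i+m}\mid\mathcal F_i),\qquad d_i=\eta_i+g_i-g_{i-1}.\tag{3.4}$$
The $d_i$ are stationary martingale differences, and $Ed_i^2=\lim_n\sigma_n^2/n=\delta^*$. For $1\le i\le n-m$ they are the increments of $E(\eta_1+\dots+\eta_n\mid\mathcal F_i)$. Hence $\sigma_n^2\ge(n-m)\delta^*$.

We have $Eg_i^2\le m^2\bar p$, and $E(g_{i+j}\mid\mathcal F_i)=0$ for $j\ge m$. Thus $E(\sum a_ig_i)^2\le2m^3\bar p\sum a_i^2$ for real $a_i$.

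For integers $L\ge1$ and $M\ge m$, let $(t_i)$ consist of $1/L,\dots,L/L$, then $M$ ones, then $L/L,\dots,1/L$, with zeros elsewhere. Put
$$\Gamma_M=2\pi\sum t_i\eta_i=2\pi\sum t_id_i+2\pi\sum(t_{i+1}-t_i)g_i.$$
Then
$$E\Gamma_M^2\le8\pi^2\big[(2L+M)\delta^*+4m^3\bar p/L\big].\tag{3.5}$$
Each of the $M$ middle terms contributes the constant factor $e^{-2\pi\mathrm ip}$ to $e^{\mathrm i\Gamma_M}$, and the two outer parts are independent. By stationarity,
$$Ee^{\mathrm i\Gamma_{m+j}}=e^{-2\pi\mathrm ipj}\,Ee^{\mathrm i\Gamma_m}.$$
Take $j=\lceil1/(4\min(p,1-p))\rceil\le1/\bar p$, so that $\cos(2\pi pj)\le0$.

Suppose that the right side of (3.5) were less than 1 for $M=m+j$. Since $|Ee^{\mathrm i\Gamma_M}-1|\le E\Gamma_M^2/2$, both expectations above would lie within $1/2$ of 1. Their ratio would then have positive real part, a contradiction. Choosing $L=\lfloor64\pi^2m^3\bar p\rfloor+1$ gives
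$$\delta^*\ge[16\pi^2(2L+m+j)]^{-1}.$$
As $\ell\le\ell^3\bar p+1/\bar p$, this proves (i).

(ii) We first partition $\mathbb Z$ into blocks, and then use Lemma 3.3 to choose the number of ones in each block.

Call a stationary random partition of $\mathbb Z$ into intervals $R$-dependent if the indicator process of its left endpoints is $R$-dependent. Suppose that its blocks have length at most $L$. Label them by a local rule whose input is the sequence of block lengths, and record at each site its position in its block and the label of that block.

The resulting process is stationary and $(R+2L)$-dependent. Indeed, for $s>R+2L$, the blocks meeting $(-\infty,0]$ are independent of those meeting $[s,\infty)$, and at least one block separates the two families. Given the partition, the two families of labels are independent, and the law of each depends only on its own blocks.

*The partition.* For each power of two $g$ there is a stationary $Cg$-dependent partition with lengths in $[g,2g)$. For $g=1$, take singletons.

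To pass from $g$ to $2g$, we use Holroyd and Liggett [9, Theorem 1]: there is a stationary 1-dependent sequence with values in $\{1,2,3,4\}$ in which neighbors always differ. Label the blocks by such a sequence. Keep only the left endpoints of blocks whose label exceeds both neighboring labels. Successive retained points are between 2 and 6 blocks apart, so the gaps lie in $[2g,12g)$. Cut each gap into pieces of length $2g$, adding the remainder to the last piece. The new lengths lie in $[2g,4g)$. This step increases the dependence range by $O(g)$, and these increases form a geometric series.

*The counts.* Let $g$ be large, let $L_j$ be the block lengths, and put $N=2\lfloor\bar pg/2\rfloor$. Choose $J$ with $2^J\ge N$. Given the partition, round each $2^JpL_j$ independently to a neighboring integer $y_j^{(0)}$, preserving its mean. For $i=1,\dots,J$, apply Lemma 3.3 to the input $y^{(i-1)}$, call the output $Z^{(i)}$, and define the integers
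$$y^{(i)}_j=\big(y_j^{(i-1)}+Z_j^{(i)}\big)/2.$$
The map from $(L_j)$ to $(y_j)=(y_j^{(J)})$ is a local rule, and
$$y_j-pL_j=2^{-J}\big(y_j^{(0)}-2^JpL_j\big)+\sum_{i=1}^J2^{i-J-1}Z_j^{(i)}.$$
Given the partition, this variable is centered and bounded by $1+N/2\le\bar pg$. In particular, $0\le y_j\le L_j$. By Minkowski's inequality, its sum over $t$ consecutive blocks has conditional second moment at most $4(tN^{-2+\varepsilon}+N^2)$.

Place $y_j$ ones uniformly at random in block $j$, independently over blocks, and zeros elsewhere. This gives a stationary $Cg$-dependent sequence $(Y_i)$ with $P(Y_i=1)=p$. The interval $[1,n]$ contains at most $n/g$ whole blocks and at most $4g$ other sites. Hence
$$\operatorname{Var}(Y_1+\dots+Y_n)\le C_{p,\varepsilon}(ng^{-3+\varepsilon}+g^2).$$
Given $(Y_i)$, take the $X_i$ independent, uniform on $(0,p)$ if $Y_i=1$ and uniform on $(p,1)$ otherwise. For large $m$, let $g$ be the largest power of two with $Cg\le m$. For the remaining values of $m$, take an i.i.d. sequence and enlarge $C_{p,\varepsilon}$.

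(iii) Use (3.4) with $\mathcal F_i=\sigma(W_j,j\le i+m)$. Now $g_i$ is a function of $W_{i+1},\dots,W_{i+m}$, so $g_0$ and $g_M$ are i.i.d. for $M\ge m$. Therefore
$$1-2\pi^2M\delta^*\le E\cos\big(2\pi(d_1+\dots+d_M)\big)=\cos(2\pi pM)\,\big|Ee^{2\pi\mathrm ig_0}\big|^2.$$
Modulo 1, the numbers $pM$ move in steps of size $\min(p,1-p)\le1/2$, so they cannot skip $[1/4,3/4]$. Thus some $M\in[m,\ell+1/\bar p]$ makes the right side nonpositive. This gives the lower bound.

If $\bar p\le1/\ell$, an i.i.d. sequence gives the upper bound. Otherwise, let $(A_i,\Theta_i)$ be i.i.d. uniform on $[0,1]^2$. Let $\tau(i)$ be the index of the largest of $A_i,\dots,A_{i+m}$, and put
$$X_i=\Theta_{\tau(i)}+(i-\tau(i))p\pmod 1.$$
This is a moving-window sequence with uniform marginals. The function $\tau$ is nondecreasing, and $P(\tau(i+1)\ne\tau(i))=2/(m+2)$.

Condition on $(A_i)$. On an interval of length $t$ where $\tau$ is constant, the number of $X_i\le p$ has mean $tp$ and equals $\lfloor tp\rfloor$ or $\lfloor tp\rfloor+1$. Counts belonging to different values of $\tau$ are independent. Hence, for $n\ge\ell$,
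$$\sigma_n^2\le\frac14\Big(1+\frac{2n}{m+2}\Big)\le\frac n\ell.\qquad∎$$

**Proof of Theorem 2.4:** Each of the two sufficient conditions implies $m=o(n)$. The lower bounds of Theorem 2.3 then give $b_n\ell/\sigma_n\to0$, and Theorem 2.2(i) applies.

In (ii), take the sequences of Theorem 2.3(ii). Along a subsequence $n=O(b_n^2\ell^{5-\varepsilon})$, so $\sigma_n^2=O(b_n^2\ell^2)$ there. If the condition in (iii) fails, the sequences of Theorem 2.3(iii) have the same property, because $\min(\bar p,1/\ell)\le2/(\ell+1/\bar p)$. In both cases $\sigma_n>0$ by Theorem 2.3(i), and Theorem 2.2(ii) supplies the counterexample. ∎

## 4. PROOF OF LEMMA 3.2

We group the summands into blocks of comparable variance, a device used for mixing arrays by Hafouta [7]. We then apply a recursion of the kind introduced by Heinrich [8].

Add the summands in consecutive groups of $\ell$, and divide by $\ell$. This writes $S/\ell=\sum Y_i$, where the $Y_i$ are centered and 1-dependent, and $|Y_i|\le1$. Put $g_i=E(Y_{i+1}\mid Y_1,\dots,Y_i)$, with $g_i=0$ at both ends. The martingale differences $d_i=Y_i+g_i-g_{i-1}$ satisfy $|d_i|\le3$ and $\sum Ed_i^2=s^2/\ell^2$.

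Cut the indices into consecutive intervals, closing an interval as soon as the sum of $Ed_i^2$ over it reaches 1. There are $J\le s^2/\ell^2+1$ intervals, and on each this sum is at most 10. Let $Z_j$ be the sum of the $Y_i$ over the $j$th interval. The $Z_j$ are 1-dependent.

By Doob's inequality, the partial sums of the $Y_i$ within an interval, from any fixed starting point, exceed 12 in absolute value with probability at most $1/10$. Let $M$ be the largest absolute partial sum from the start of the interval. We use the Hoffmann-Jørgensen argument: stop when the absolute partial sum first exceeds $t\ge0$, discard the next term, and use the independence of the remaining terms from the past. This gives
$$P(M>t+14)\le P(M>t)/10.$$
Hence $Ee^{|Z_j|/14}\le4$. It follows that, for an absolute $c_0\in(0,1)$, the variables $V_j=e^{zZ_j}-1$ satisfy $\|V_j\|_2\le1/6$ for all complex $|z|\le c_0$.

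Put $A_j=E\prod_{i\le j}(1+V_i)$, with $A_0=A_{-1}=1$. Expand the product, and classify its terms by the maximal run of factors $V_i$ ending at $j$. By 1-dependence,
$$A_j-A_{j-1}=\sum_{t=1}^jE(V_j\cdots V_{j-t+1})\,A_{j-t-1}.$$
Applying Cauchy–Schwarz to the odd and even factors gives $|E(V_j\cdots V_{j-t+1})|\le6^{-t}$. If $|A_i/A_{i-1}-1|\le1/2$ for all $i<j$, then
$$|A_j/A_{j-1}-1|\le\sum_{t\ge1}6^{-t}2^t=\tfrac12.$$
By induction this holds for all $j$. So $\log Ee^{zS/\ell}$ is analytic on $|z|\le c_0$, with modulus at most $J\le2s^2/\ell^2$. Cauchy's estimate yields
$$|\kappa_j(S/s)|\le2\,j!\,c_0^{-j}(\ell/s)^{j-2}\le j!\,(C\ell/s)^{j-2},\qquad j\ge3.$$
Lemma 3.1 now gives the assertion for $P(S\ge xs)$ with $x\ge0$. The version with strict inequality follows by taking limits in $x$. For $-1\le x<0$, apply these results to $-S$ and take complements. ∎

## 5. PROOF OF LEMMA 3.3

The output will be $Z_j=e_j-e_{j-1}+\xi_j$, conditioned on its parities. The large noise $e_j$ telescopes. The variable $\xi_j$ must have a very small variance and yet give mass $1/2$ to each parity. No probability law does both, so we give $\xi_j$ a signed law and prove that the resulting law of $(Z_j)$ is positive. Defining a process algebraically and then checking positivity is also the strategy of [1,9], although the construction here is different.

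Assume $\varepsilon\le1/2$. In this section, constants depend only on $\varepsilon$, and $N$ is large. Put
$$K=N^{\varepsilon/8},\qquad\rho=K^5/N^2,\qquad\theta=K^{-1/2},\qquad d=\lceil104/\varepsilon\rceil.$$

**Step 1: The signed law.** On $G=\mathbb Z/N\mathbb Z$, define the probability mass functions
$$w(x)\propto e^{K\cos(2\pi x/N)},\qquad J(x)\propto\chi(x)^{-2},\quad\text{where }\chi(x)=1+(N/K)^2\sin^2(\pi x/N).$$
Let $q_+=(1-\rho)\delta_0+\rho J$, with $\delta_0$ the unit mass at 0. For $|x|\le N/2$ we have $J(x)\asymp K^{-1}(1+x^2/K^2)^{-2}$. Consequently
$$N^{-6}\le q_+\le1,\qquad\sum x^2q_+(x)\le CK^7N^{-2},\qquad\sum_{|x|>N/8}q_+(x)\le CK^8N^{-5}.\tag{5.1}$$

Let $\nabla f(x)=(f(x+1)-f(x))/2$. Inner products, norms and adjoints without a subscript refer to counting measure on $G$. The operator
$$Q=\mathrm{Id}-(\nabla^*\nabla)^d$$
is convolution with a symmetric signed kernel $q_-$ supported in $[-d,d]$. This kernel has total mass 1, total variation at most 2 and second moment 0. Also, $Q$ annihilates $(-1)^x$. Hence $q=q_+*q_-$ has mass $1/2$ on each parity class.

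For $z_1,\dots,z_t\in G$, set
$$\zeta_t(z_1,\dots,z_t)=\sum_{e_0,\dots,e_t\in G}\ \prod_{j=0}^tw(e_j)\prod_{j=1}^tq(z_j-e_j+e_{j-1}),\qquad\zeta_0=1.$$
Summing over $z_j$ in either parity class gives
$$\tfrac12\,\zeta_{j-1}(z_1,\dots,z_{j-1})\,\zeta_{t-j}(z_{j+1},\dots,z_t).$$
Therefore, once $\zeta_t\ge0$ is known, the formula
$$P_a(Z_{i+1}=z_1,\dots,Z_{i+t}=z_t)=2^t\zeta_t(z_1,\dots,z_t)\prod_{j=1}^tI(z_j\equiv a_{i+j}\bmod 2)\tag{5.2}$$
defines consistent probability laws, and these form a local rule with outputs in $G$. Steps 2–4 prove that $\zeta_t>0$.

Fix $t$ and $z_1,\dots,z_t$. No constant below depends on them. Put $x_k=z_1+\dots+z_k$, with $x_0=0$. Let $M_k$ be multiplication by $w(x_k-\cdot)$, and let $A$ be convolution with $q_+$. Define
$$f_0=\varphi_0=1,\qquad f_k=QAM_{k-1}f_{k-1},\qquad\varphi_k=AM_{k-1}\varphi_{k-1},$$
$$\psi_t=M_t1,\qquad\psi_{k-1}=M_{k-1}A\psi_k.$$
The substitution $e_k\mapsto x_k-e_k$ shows that $\zeta_t=\langle f_t,\psi_t\rangle$. The functions $\varphi_k$ and $\psi_k$ are positive, and $\Lambda=\langle\varphi_k,\psi_k\rangle>0$ does not depend on $k$.

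**Step 2: Smoothness of $\varphi_k$ and $\psi_k$.** Call a positive function $f$ *regular* if $|\nabla^jf|\le C\theta^jf$ on $G$ for $1\le j\le2d$.

Products and fixed real powers of regular functions are regular, with new constants. To check this at $x$, interpolate $f/f(x)$ at $x,\dots,x+2d$ by Newton's polynomial. On that interval the polynomial is $1+O(\theta)$, and its $j$th derivative is $O(\theta^j)$. The product and chain rules then apply.

The function $w$ is regular, since $|w^{(j)}|\le C(K/N)^jw$. We also have $|\chi^{(j)}|\le CK^{-j}\chi$, so $J$ is regular. Moreover, $\max J\le N^4\min J$.

We claim that $\varphi_k$ is regular. By (5.1),
$$\max\varphi_k\le N^6\min\varphi_k.\tag{5.3}$$
Expanding according to the last use of $J$ gives $\varphi_k=\sum_{\tau=0}^kh_\tau$, where
$$h_\tau=(1-\rho)^\tau e^{u_\tau}H_\tau,\qquad u_\tau=\sum_{i=1}^\tau\log w(x_{k-i}-\cdot).$$
Here $H_\tau=\rho J*(M_{k-\tau-1}\varphi_{k-\tau-1})$ for $\tau<k$, and $H_k=1$. Each $H_\tau$ is regular and satisfies $\max H_\tau\le N^4\min H_\tau$. Let $T=\lfloor N^2/K^3\rfloor$.

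First consider $\tau\ge T$. If there are such terms, their sum is $(1-\rho)^TM_{k-1}\cdots M_{k-T}\varphi_{k-T}$. We have $\varphi_i\ge(1-\rho+\rho J(0))M_{i-1}\varphi_{i-1}$ and $J(0)\ge c/K$. So this sum is at most
$$(1+\rho J(0))^{-T}\varphi_k\le e^{-cK}\varphi_k.$$
By (5.3), its differences of every order are bounded by $N^6e^{-cK}\varphi_k$.

Now let $\tau<T$. As a function on $\mathbb R$, $u_\tau$ satisfies
$$|u_\tau^{(j)}|\le TK(2\pi/N)^j\le CK^{-j},\qquad 2\le j\le2d.$$
If $|u_\tau'(x)|\le\theta$, it follows that $|\nabla^jh_\tau(x)|\le C\theta^jh_\tau(x)$ for $1\le j\le2d$.

If $|u_\tau'(x)|>\theta$, take $y=x\pm\lfloor K\rfloor$, with the sign of $u'_\tau(x)$. For $x'\in[x,x+2d]$, Taylor's formula gives
$$u_\tau(y)-u_\tau(x')\ge\theta(\lfloor K\rfloor-2d)-C\ge\sqrt K/2.$$
Thus $h_\tau(x')\le N^4e^{-\sqrt K/2}h_\tau(y)$ for $x'=x,\dots,x+2d$. By (5.3), $|\nabla^jh_\tau(x)|\le N^{10}e^{-\sqrt K/2}\varphi_k(x)$.

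Summing over $\tau$, we obtain
$$|\nabla^j\varphi_k|\le\big(C\theta^j+N^{12}e^{-\sqrt K/2}+N^6e^{-cK}\big)\varphi_k.$$
Since $K$ is a fixed power of $N$, the claim follows. The function $\psi_k$ is a translate of $w$ times a function of the same form as $\varphi_{t-k}$, with the points $x_i$ taken in reverse order. So $\psi_k$ is regular too.

**Step 3: Weighted estimates for $Q$.** Define
$$\langle f,g\rangle_k=\Lambda^{-1}\sum_xf(x)g(x)\frac{\psi_k(x)}{\varphi_k(x)}.$$
Then $\|\varphi_k\|_k=1$ and $\langle f,\varphi_k\rangle_k=\langle f,\psi_k\rangle/\Lambda$. We show that, with $\beta=C\theta^{2d}\le CN^{-13}$,
$$\|Q\varphi_k-\varphi_k\|_k\le\beta,\qquad|\langle Qf-f,\varphi_k\rangle_k|\le\beta\|f\|_k,\qquad\|Qf\|_k\le(1+\beta)\|f\|_k.\tag{5.4}$$
Regularity gives $|Q\varphi_k-\varphi_k|\le\beta\varphi_k$ and $|Q\psi_k-\psi_k|\le\beta\psi_k$. As $Q$ is symmetric, the first two bounds follow.

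The third bound is a discrete Gårding-type estimate. Both $\omega=(\psi_k/\varphi_k)^{1/2}$ and $1/\omega$ are regular. Put $R_+=\omega\nabla^d\omega^{-1}$ and $R_-=\omega^{-1}\nabla^d\omega$, so that $\omega Q\omega^{-1}=\mathrm{Id}-R_-^*R_+$. The discrete Leibniz rule gives
$$\|R_\pm g-\nabla^dg\|\le C\theta\|\nabla^dg\|+C\sum_{j=1}^d\theta^j\|\nabla^{d-j}g\|.$$
Since $\|\nabla\|\le1$, this implies $\|R_\pm\|^2\le1.03$ for large $N$.

For any $\nu>0$, Young's inequality gives $\theta^j\lambda^{d-j}\le\nu\lambda^d+C_\nu\theta^d$ for $\lambda\ge0$. Apply this with $\lambda$ the modulus of the Fourier multiplier of $\nabla$, and use Parseval's identity. With $\nu$ small, we get
$$\|R_\pm g-\nabla^dg\|\le e:=a/10+b,\qquad\text{where }a=\|\nabla^dg\|,\quad b=C\theta^d\|g\|.$$
Hence
$$\|g-R_-^*R_+g\|^2-\|g\|^2\le-2(a^2-2ae-e^2)+1.03(a+e)^2\le-0.3a^2+Cab+Cb^2\le Cb^2.$$
Taking $g=\omega f$ completes the proof of (5.4).

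**Step 4: Positivity.** The function
$$\mu(x,y)=\Lambda^{-1}(M_{k-1}\varphi_{k-1})(x)\,q_+(y-x)\,\psi_k(y)$$
is a probability on $G^2$. Its marginals are $\mu_1=\varphi_{k-1}\psi_{k-1}/\Lambda$ and $\mu_2=\varphi_k\psi_k/\Lambda$. From $N^{-6}\le q_+\le1$ we get the Doeblin bound
$$\mu_1(x)\mu_2(y)\le N^6\Lambda^{-1}(M_{k-1}\varphi_{k-1})(x)\,\psi_k(y)\le N^{12}\mu(x,y).$$
So $\mu=\gamma\,\mu_1\otimes\mu_2+(1-\gamma)\mu'$, where $\gamma=N^{-12}$ and $\mu'$ is a probability with the same marginals. Also,
$$\langle AM_{k-1}h,g\rangle_k=\sum_{x,y}\mu(x,y)\frac{h(x)}{\varphi_{k-1}(x)}\frac{g(y)}{\varphi_k(y)}.$$
Suppose that $\langle h,\varphi_{k-1}\rangle_{k-1}=0$. Then $\langle AM_{k-1}h,\varphi_k\rangle_k=0$, and Cauchy–Schwarz under $\mu'$ gives
$$\|AM_{k-1}h\|_k\le(1-\gamma)\|h\|_{k-1}.\tag{5.5}$$

For large $N$ we have $4\beta\le\gamma$. We prove by induction that
$$f_k=\alpha_k\varphi_k+r_k,\qquad\langle r_k,\varphi_k\rangle_k=0,\qquad\alpha_k>0,\qquad\|r_k\|_k\le\alpha_k.$$
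This holds for $k=0$. If it holds for $k-1$, then by (5.5),
$$AM_{k-1}f_{k-1}=\alpha_{k-1}\varphi_k+h,\qquad\langle h,\varphi_k\rangle_k=0,\qquad\|h\|_k\le(1-\gamma)\alpha_{k-1}.$$
Apply $Q$ and use (5.4). We obtain $\alpha_k\ge(1-2\beta)\alpha_{k-1}$ and
$$\|r_k\|_k\le\big[(1+\beta)(1-\gamma)+\beta\big]\alpha_{k-1}\le(1-2\beta)\alpha_{k-1}\le\alpha_k.$$
This completes the induction. Thus $\zeta_t=\alpha_t\Lambda>0$, and (5.2) defines a local rule.

**Step 5: Moments.** Lift each element of $G$ to an integer in $[-N/2,N/2]$, choosing the sign of $N/2$ by an independent fair coin. From now on, $Z_j$ denotes the lifted output. It has the required parity and size. It is centered, because $\zeta_t(-z)=\zeta_t(z)$.

Let $\tilde E$ denote integration against the signed product measure under which $e_j,\xi_j^+,\xi_j^-$ have the lifted laws $w,q_+,q_-$. Put
$$D_j=e_j-e_{j-1}+\xi_j^++\xi_j^-,\qquad j=1,2.$$
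If all $|e_j|$ and $|\xi_j^+|$ are at most $N/8$, then $|D_j|<N/2$, so reducing $D_j$ modulo $N$ and lifting it changes nothing. By (5.1), and since $w(x)\le e^{-cK}$ for $|x|>N/8$, the complementary event has total variation $O(K^8N^{-5})$. Hence, for $f(z_1,z_2)=z_1^2$ or $z_1z_2$,
$$Ef(Z_1,Z_2)=\tilde E\Big[f(D_1,D_2)\prod_{j=1}^2\big(1+(-1)^{D_j-a_j}\big)\Big]+O(K^8N^{-3}).\tag{5.6}$$

Expand the product and the polynomial $f$. Every term containing a sign factorizes, and one of its factors is $\tilde E[(-1)^{e_0}e_0^j]$ or $\tilde E[(-1)^{e_2}e_2^j]$ with $j\le2$. The product of the other factors is $O(N^2)$.

The function $x^jw(x)$ is $O(N^2e^{-cK})$ near $\pm N/2$, and $|w^{(i)}|\le C(K/N)^i$ for $i\le10$. Its tenth differences on $G$ are therefore $O(N^2(K/N)^{10})$. Ten summations by parts give
$$\tilde E[(-1)^{e_0}e_0^j]=O\big(N^3(K/N)^{10}\big)=O(N^{-6}).$$
So the terms containing signs are absorbed by the error in (5.6).

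Put $v=\tilde Ee_0^2\le N^2/4$. All the lifted laws are symmetric, and $q_-$ has second moment zero. By (5.1) and (5.6), uniformly in the input and in $j$,
$$EZ_j^2=2v+O(K^7N^{-2}),\qquad EZ_jZ_{j+1}=-v+O(K^7N^{-2}).$$
The other covariances vanish by 1-dependence. Therefore, for large $N$,
$$E(Z_1+\dots+Z_t)^2=2v+O(tK^7N^{-2})\le N^2+tN^{-2+\varepsilon}.\qquad∎$$
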